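# Nearly Parametric Rates for Generative Stein Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Stein transport fits a vector field along an Ornstein–Uhlenbeck path by kernel ridge regression. Chazal et al. (2026) bound its excess conditional Stein risk by $O(n^{-r})$, $r<1/2$, assuming a source condition and a moment condition on the unknown solution. We prove nearly parametric rates for the same estimators without either assumption. With a Gaussian or inverse multiquadric kernel whose bandwidth shrinks logarithmically, the vectorised estimator has excess risk $\widetilde O(1/n)$ for every target with an exponential moment. The standard estimator has the same rate for finite Gaussian mixtures and log-concave targets. It has rate $n^{-1+o(1)}$ for every compactly supported target not contained in a hyperplane. These rates follow from one bound that is explicit in time, and which also controls the cumulative excess risk. A minimax lower bound shows that its dependence on the sample size and the noise level is optimal up to logarithms for light-tailed targets.

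## 1 Introduction

Generating new samples from a small dataset calls for methods that use each observation efficiently. For this purpose, Chazal et al. (2026) adapted Stein transport (Nüsken, 2024) to generative modeling. Their method minimises a conditional Stein risk, related to the divergence-matching loss of Huang et al. (2025), over a reproducing kernel Hilbert space (RKHS). Their main theorem treats this as a generic ridge regression at a fixed time. It gives the rate $n^{-r}$ under a source condition of order $r<1/2$, and leaves the cumulative risk open. To our knowledge, it is the best available guarantee for this problem.

The general theory of ridge regression offers faster rates (Caponnetto and De Vito, 2007; Mourtada and Rosasco, 2022; Vaškevičius and Zhivotovskiy, 2023), provided that the population solution is known to be well approximated in the RKHS. For score estimation, the population solution is an explicit ratio of Gaussian integrals. Nearly parametric rates are classical in that setting (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020), and sharp rates (Liu, 2026) and radii of analyticity (Gao and Jiao, 2026) are now known.

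These results do not transfer to the conditional Stein risk. Its minimiser is determined by an elliptic equation whose coefficient is an inverse posterior covariance, which can be exponentially large and very anisotropic. We show that a regularised version of this equation has a solution that is analytic in a strip of width $c/\sqrt{\log n}$, whatever the target. A duality argument certifies that this solution is nearly optimal for the original risk.

**Contributions.**

- We bound the excess risk of standard and vectorised Stein transport by an explicit integral of the noised density, with a constant depending only on the dimension (Theorem 3.3).
- We deduce nearly parametric rates with no source condition, rates under polynomial moments, and bounds integrated over time (Corollaries 3.4 and 3.5).
- We prove a minimax lower bound in both the sample size and the noise level (Theorem 3.6).

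Section 2 recalls the estimators and Section 3 states the results. All proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^d,dx)$, and $\varphi$ for the standard Gaussian density. The space $W^{l,q}(\pi)$ consists of functions whose weak derivatives up to order $l$ lie in $L^q(\pi)$. We omit $\pi$ for Lebesgue measure. The notation $\widetilde O$ hides powers of $\log n$.

## 2 Background: conditional Stein regression

**Risks.** Let $X_\star\sim\pi_\star$ and $\varepsilon\sim\mathcal N(0,I_d)$ be independent. For $t>0$, put $\sigma_t^2=1-e^{-2t}$ and $X_t=e^{-t}X_\star+\sigma_t\varepsilon$, and let $\pi_t$ be the density of $X_t$. Given a diffusion parameter $\alpha\ge0$, define

$$S^jv=\partial_jv_j(X_t)-\frac{\varepsilon_j}{\sigma_t}v_j(X_t),\qquad \Psi_t^j=\frac{e^{-t}}{\sigma_t}X_{\star,j}\,\varepsilon_j+\frac{e^{-2t}+\alpha}{\sigma_t^2}(1-\varepsilon_j^2).$$

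The conditional Stein risk and its vectorised version are

$$R_t^c(v)=\mathbb E\Big(\sum_{j=1}^d(S^jv-\Psi_t^j)\Big)^2,\qquad R_t^{\rm vec}(v)=\sum_{j=1}^d\mathbb E(S^jv-\Psi_t^j)^2 .$$

**Estimators.** Let $\mathcal H$ be the RKHS of a kernel $k$, and take $n$ independent copies of $(X_\star,\varepsilon)$. Stein transport (ST) minimises the empirical version of $R_t^c(v)+\lambda\|v\|^2_{\mathcal H^d}$. Vectorised Stein transport (VST) does the same with $R_t^{\rm vec}$. The two coincide when $d=1$. In either case, we denote the risk by $R_t$, the estimator by $\hat v_{t,\lambda}$, and the excess risk by

$$\mathcal E_t(v)=R_t(v)-\inf_{W^{1,2}(\pi_t)}R_t .$$

We also consider *centred* versions, which fit $v(x)=-x+g(x)$ with penalty $\lambda\|g\|_{\mathcal H^d}^2$. We set $\iota=1$ for the original estimators and $\iota=0$ for the centred ones.

**The existing bound.** Let $\mathcal A(\lambda)=\inf_{v\in\mathcal H^d}\{\mathcal E_t(v)+\lambda\|v\|_{\mathcal H^d}^2\}$. The leading terms of Theorem 5.6 of Chazal et al. (2026) are

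$$\mathcal A(\lambda)+\frac{\log(1/\lambda)}{n\lambda}.\tag{1}$$

That theorem assumes that the optimal residual has a moment of order greater than two. Their Corollary 5.7 adds a source condition implying $\mathcal A(\lambda)=O(\lambda^{2r})$. Since $\mathcal A(\lambda)\ge\lambda\mathcal A(1)$ for $\lambda\le1$, no choice of $\lambda$ makes (1) smaller than order $n^{-1/2}$, unless the zero field is optimal.

## 3 Theoretical guarantees without source conditions

**Assumption 3.1.** $\mathbb E|X_\star|^2<\infty$.

**Assumption 3.2** (Kernel spectrum). We have $k(\sigma_tx,\sigma_tx')=\int e^{\mathrm i\omega\cdot(x-x')}\rho(\omega)\,d\omega$ for an even probability density $\rho$. For some $G>0$ and $H\ge\log^2n$,

$$\rho\ge1/G\ \text{ on }\{|\omega|\le\log^2n\},\qquad \int_{|\omega|>H}(1+|\omega|^2)\rho(\omega)\,d\omega\le1/n .$$

The kernel enters our bound through

$$K_n=H^2\,(G+H^d\log^dn)\log^7n .$$

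There are two main examples.

- *Standard kernels.* Take $k(x,x')=k_0((x-x')\log^2n/\sigma_t)$, where $k_0$ is Gaussian, inverse multiquadric, or a finite average of these. The spectral density of $k_0$ is bounded below on the unit ball and has an exponential moment. We may therefore take $G=C\log^{2d}n$ and $H=C\log^3n$, so that $K_n=O(\log^{4d+13}n)$.
- *A fixed kernel.* Let $k$ have spectral density proportional to $\exp(-|\omega|^{1/4})$, independently of $n$. At fixed $t$ we may take $G=e^{C\sqrt{\log n}}$ and $H=C\log^4n$, so that $K_n=e^{O(\sqrt{\log n})}$.

For ST, we also need the weight

$$\Lambda_t(x)=\max\big\{1,\ \|\operatorname{Cov}(\varepsilon\mid X_t=x)^{-1}\|_{\rm op}\big\}.$$

It is finite everywhere unless $\pi_\star$ is supported in a hyperplane.

**Theorem 3.3.** *There are $C$ and $n_0$, depending only on $d$, with the following property. Let $n\ge n_0$, $t>0$ and $\alpha\ge0$. Suppose that Assumptions 3.1 and 3.2 hold, and take $\lambda=10H^2/(n\sigma_t^2)$. Then ST satisfies*

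$$\mathbb E\,\mathcal E_t(\hat v_{t,\lambda})\le\frac{C(1+\alpha)^2K_n}{\sigma_t^4}\int\big(\Lambda_t(x)^2+\iota|x|^2\big)\min\Big\{\pi_t(x),\frac1{n\sigma_t^d}\Big\}\,dx .$$

*VST satisfies the same bound with $\Lambda_t$ replaced by $1$.*

Neither the kernel nor $\lambda$ depends on the target.

If $\pi_\star$ has a positive density and $\log\pi_\star(x)+\beta|x|^2/2$ is convex, we show in Appendix B that

$$\Lambda_t\le1+\beta(e^{2t}-1).\tag{2}$$

This covers finite mixtures of nondegenerate Gaussians and logistic regression posteriors with a Gaussian prior. Both families appear in the experiments of Chazal et al. (2026).

**Corollary 3.4.** *Use a standard kernel and $\lambda$ as in Theorem 3.3, and let $0<t\le T$. Consider VST, or consider ST under the condition $\Lambda_t\le\bar\Lambda$ at the times concerned.*

**(a)** *If $\mathbb Ee^{b|X_\star|}\le B$ for some $b>0$, then*

$$\mathbb E\,\mathcal E_t(\hat v_{t,\lambda})\le\frac{C\log^{5d+15}n}{\sigma_t^4}\min\Big\{1,\frac1{n\sigma_t^d}\Big\}.$$

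*Consequently, for $0<\tau<T$,*

$$\int_\tau^T\mathbb E\,\mathcal E_t(\hat v_{t,\lambda})\,dt=\widetilde O\Big(\frac1{n\tau^{1+d/2}}\Big),\qquad \int_0^T\sigma_t^4\,\mathbb E\,\mathcal E_t(\hat v_{t,\lambda})\,dt=\widetilde O\big(n^{-\min\{1,2/d\}}\big).$$

**(b)** *If $\mathbb E|X_\star|^\ell\le B$ for some $\ell>2$, and $n\sigma_t^d\ge1$, then*

$$\mathbb E\,\mathcal E_t(\hat v_{t,\lambda})=\widetilde O\big(\sigma_t^{-4}(n\sigma_t^d)^{-(\ell-2\iota)/(\ell+d)}\big).$$

*The constants depend only on $d,\alpha,T,k_0,\bar\Lambda$ and the moment parameters.*

ST remains nearly parametric for many targets with unbounded $\Lambda_t$, including discrete distributions and distributions on curved manifolds.

**Corollary 3.5.** *Fix $t>0$ and a target that is not supported in a hyperplane. With a standard kernel and $\lambda$ as in Theorem 3.3, the expected excess risk of ST is at most*

**(a)** *$n^{-1}e^{O(\sqrt{\log n})}$ if $\pi_\star$ is compactly supported;*

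**(b)** *$n^{-1+o(1)}$ if $\mathbb Ee^{b|X_\star|^2}<\infty$ for every $b>0$;*

**(c)** *$\widetilde O(1/n)$ if $\pi_\star$ is log-concave.*

*With the fixed kernel, it is at most $n^{-1+o(1)}$ in all three cases.*

For the lower bound, let $\mathcal P_{t,\ell}$ be the class of targets with $\Lambda_t\le2$ and $\mathbb E|X_\star|^\ell\le B$. When $\ell=\infty$, the moment condition is $\mathbb Ee^{|X_\star|}\le B$, and $\ell/(\ell+d)$ is read as $1$.

**Theorem 3.6.** *Fix $T>0$ and $\ell\in(2,\infty]$. There are $B,c,n_0>0$, depending only on $d,T,\ell$, such that for $n\ge n_0$, $t\le T$ and $n\sigma_t^d\ge1$,*

$$\inf_{\hat v}\ \sup_{\pi_\star\in\mathcal P_{t,\ell}}\mathbb E\,\mathcal E_t(\hat v)\ge\frac{c(1+\alpha)^2}{\sigma_t^4\log^{d/2}n}\,(n\sigma_t^d)^{-\ell/(\ell+d)}.$$

*This holds for both risks, and the infimum is over all estimators based on the $n$ training pairs.*

Thus, up to logarithms, the fixed-time bound of Corollary 3.4(a) is minimax optimal in both $n$ and $t$. The same is true of Corollary 3.4(b) for the centred estimators.

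**Limitations and outlook.** Like the earlier theorem, these results concern the conditional surrogate risk, and do not bound the error of the generated distribution. The logarithmic factors have not been optimised, and they grow with the dimension. The fast rates require Assumption 3.2. For arbitrary kernels with bounded derivatives, Remark A.7 recovers a bound of the form (1) without the residual moment assumption. We do not know how far the weight $\Lambda_t^2$ can be reduced for ST when $d\ge2$.

## A Proof of Theorem 3.3

Section A.1 rescales the problem and derives a duality identity. Section A.2 constructs a nearly optimal band-limited field. Section A.3 gives the regression estimates, and Section A.4 combines the pieces. Throughout this appendix, $C$, $c$ and $n_0$ depend only on $d$, and $n\ge n_0$. We set

$$\eta=1/n,\qquad L=\sqrt{12\log n},\qquad \Omega=\log^2n .$$

### A.1 Auxiliary results

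#### A.1.1 Reduction to unit noise

Write $\sigma=\sigma_t$. Let $Y=e^{-t}X_\star/\sigma$ have law $\nu$, and let $X=Y+\varepsilon$ have density $p=\varphi*\nu\le1$. Differentiating under the integral gives

$$s(x):=\nabla\log p(x)=-\mathbb E[\varepsilon\mid X=x],\qquad \Sigma(x):=I+\nabla^2\log p(x)=\operatorname{Cov}(\varepsilon\mid X=x).$$

The matrix $\Sigma(x)$ is also $\operatorname{Cov}(Y\mid X=x)$.

Put $a=2(1+\alpha)/\sigma^2$, and parametrise fields by $v(\sigma x)=\sigma(aw(x)-x)$. Define $\xi_j=(\varepsilon_j^2-1)/2$ and $\delta_jw_j=\varepsilon_jw_j(X)-\partial_jw_j(X)$. Then

$$S^jv=\varepsilon_jY_j+2\xi_j-a\delta_jw_j,\qquad \Psi_t^j=\varepsilon_jY_j-2\xi_j(e^{-2t}+\alpha)/\sigma^2,$$

so $S^jv-\Psi_t^j=a(\xi_j-\delta_jw_j)$. We treat the two estimators together, using the following conventions.

- For **ST**, let $\xi=\sum_j\xi_j$, $\delta w=\sum_j\delta_jw_j$ and $\Lambda(x)=\Lambda_t(\sigma x)$.
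- For **VST**, the coordinates decouple. Fix $j$, take $w$ scalar, and let $\xi=\xi_j$, $\delta=\delta_j$ and $\Lambda=1$. The identity field $x$ is read as $x_j$. We sum over $j$ at the end.

In both cases the risk is $a^2J(w)$, where $J(w)=\mathbb E(\xi-\delta w)^2$. Let $J^*$ be the infimum of $J$ over $W^{1,2}(p)$.

Let $\mathcal K$ be the RKHS of $k(\sigma\cdot,\sigma\cdot)$, or its $d$-th power for ST, and put $\theta=\iota/a\le\iota\sigma/2$. The estimator corresponds to $w=\hat f+\theta x$. Here $\hat f\in\mathcal K$ minimises the empirical version of

$$\mathbb E(\Upsilon-\delta f)^2+\mu\|f\|_{\mathcal K}^2,\qquad \Upsilon=\xi-\theta\,\delta x,\quad \mu=\lambda\sigma^2=10H^2/n .$$

By a change of variables, it suffices to prove

$$\mathbb EJ(\hat f+\theta x)-J^*\le CK_n\Gamma,\qquad \Gamma:=\int(\Lambda^2+\theta^2|x|^2)\min\{p,\eta\}\,dx.\tag{3}$$

We may assume $\Gamma<\infty$. Since $\min\{p,\eta\}\ge\eta p$, this implies $\mathbb E\Lambda(X)^2<\infty$.

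#### A.1.2 A density floor

As is common in empirical Bayes estimation (Jiang and Zhang, 2009), we keep the density away from zero. Set

$$q=p+\eta,\qquad \chi=p/q,\qquad \varpi(x)=1+\theta^2|x|^2 .$$

Splitting $\int|x-y|\varphi(x-y)\,\nu(dy)$ at $|x-y|=L$ gives $|\nabla p|\le Lp+\eta$. Hence

$$|\nabla\log q|=|\chi s|\le L,\qquad \nabla\chi=\chi(1-\chi)s,\qquad p(1-\chi)=\eta\chi\le\min\{p,\eta\}.\tag{4}$$

We have $\varpi(X)\le2\varpi(Y)(1+|\varepsilon|^2)$ and $\mathbb E\varpi(Y)\le\mathbb E\varpi(X)\le n\Gamma$. Independence of $Y$ and $\varepsilon$, together with $e^{-L^2/3}=n^{-4}$, therefore gives

$$\mathbb E\big[\varpi(X)(1+|\varepsilon|^4)\big]\le Cn\Gamma,\qquad \mathbb E\big[\varpi(X)(1+|\varepsilon|^4)\mathbf 1_{|\varepsilon|>L}\big]\le Cn^{-3}\Gamma.\tag{5}$$

By Jensen's inequality, $|s(X)|^l\le\mathbb E[|\varepsilon|^l\mid X]$ for $l\in\{0,2,4\}$. Splitting at $|\varepsilon|=L$ and using (4) and (5), we obtain for these $l$

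$$\mathbb E\big[(1-\chi)\,\varpi\,(|\varepsilon|^l+|s|^l)\big]\le CL^l\Gamma,\qquad \mathbb E\big[(1-\chi)\Lambda^2\big]\le\Gamma.\tag{6}$$

Here and below, functions inside expectations are evaluated at $X$.

#### A.1.3 A duality identity

Let $\bar\delta w=\mathbb E[\delta w\mid X]$. Explicitly, $\bar\delta w=-p^{-1}\nabla\cdot(pw)$ for ST and $\bar\delta w=-p^{-1}\partial_j(pw)$ for VST. The next lemma bounds the excess risk without reference to a minimiser, in the spirit of Prager and Synge (1947).

**Lemma A.1.** *Fix a scalar function $\psi\in W^{1,4}(p)$. For $w\in W^{1,2}(p)$, define*

$$\operatorname{Gap}(w,\psi)=\begin{cases}\mathbb E(\bar\delta w-\psi)^2+\mathbb E\big|\Sigma^{-1/2}(\Sigma w+s+\nabla\psi)\big|^2&\text{for ST},\\[2pt] \mathbb E(\partial_jw-\psi)^2+\mathbb E(w+s_j+\bar\delta\psi)^2&\text{for VST}.\end{cases}$$

*Then $J(w)-\operatorname{Gap}(w,\psi)$ does not depend on $w$. In particular, $J(w)-J^*\le\operatorname{Gap}(w,\psi)$.*

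*Proof.* Gaussian integration by parts, conditionally on $Y$, gives for scalar $g\in W^{1,2}(p)$

$$\mathbb E(\delta_jg)^2=\mathbb Eg^2+\mathbb E(\partial_jg)^2,\qquad \mathbb E[\psi\,\delta_jg]=\mathbb E[g\,\partial_j\psi],\qquad \mathbb E[\xi\,\delta_jg]=\mathbb E[\varepsilon_jg]=-\mathbb E[s_jg].$$

All terms in the gap are finite, because $\Lambda\in L^2(p)$ and $s\in L^4(p)$.

For ST, the conditional variance of $\delta w$ given $X$ is $w^\top\Sigma w$. Thus

$$J(w)=d/2+2\mathbb E[s\cdot w]+\mathbb E(\bar\delta w)^2+\mathbb E[w^\top\Sigma w].$$

When the gap is expanded, the terms $-2\mathbb E[\psi\bar\delta w]$ and $2\mathbb E[w\cdot\nabla\psi]$ cancel. The remaining terms that involve $w$ are those of $J(w)$.

For VST, we have $J(w)=1/2+2\mathbb E[s_jw]+\mathbb Ew^2+\mathbb E(\partial_jw)^2$. In the gap, $-2\mathbb E[\psi\partial_jw]$ cancels $2\mathbb E[w\bar\delta\psi]$.

The last claim follows because the gap is nonnegative. □

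### A.2 Approximation by band-limited fields

Define the regularised covariance $\widetilde\Sigma=\chi^2\Sigma+(1-\chi)^2I$, and put

$$M(x)=q^2\widetilde\Sigma=\eta^2I+\frac12\iint(y-y')(y-y')^\top\varphi(x-y)\varphi(x-y')\,\nu(dy)\nu(dy').$$

Then $\eta^2I\preceq M\preceq CI$. For ST we also have $\|\widetilde\Sigma^{-1}\|_{\rm op}\le2\Lambda$, since $\chi^2+(1-\chi)^2\ge1/2$.

For a unit vector $e$, write $g_z(x)=g(x+ze)$. The functions $p$, $q$ and $M$ are entire, so their translates are defined for complex $z$. The key observation is that small complex translations change $M$ little *relative to itself*, however ill-conditioned it is.

**Lemma A.2.** *There is $c_0=c_0(d)\in(0,1]$ such that, for all $x$, $e$ and $|z|\le r_0:=c_0/L$,*

$$|q_z/q-1|\le\tfrac1{20},\qquad \|M^{-1/2}M_zM^{-1/2}-I\|_{\rm op}\le\tfrac1{20},$$

*and $|p_z|+|(\nabla p)_z|\le\bar p(x):=C\int e^{-|x-y|^2/3}\,\nu(dy)$.*

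*Proof.* Work in dimension $d$ or $2d$. For real vectors $\zeta,b$ with $|b|\le\sqrt2$, and $|z|\le1$, we have $\varphi(\zeta+zb)=\varphi(\zeta)\exp(-z\,b\cdot\zeta-z^2|b|^2/2)$. This gives the bound by $\bar p$. It also gives

$$|\varphi(\zeta+zb)-\varphi(\zeta)|\le2|z|(1+|\zeta|)\,e^{2|z|(1+|\zeta|)}\varphi(\zeta).$$

Let $|z|\le c_0/L$. If $|\zeta|\le L$, the right side is at most $Cc_0\varphi(\zeta)$. If $|\zeta|>L$, it is at most $Cc_0\eta^2/(1+|\zeta|^2)$.

Taking $\zeta=x-y$ and $b=e$, and integrating, gives $|q_z-q|\le Cc_0q$.

Next take $\zeta=(x-y,x-y')$ and $b=(e,e)$, and note that $|y-y'|^2\le2|\zeta|^2$. The matrices $(y-y')(y-y')^\top$ are positive semidefinite. Hence the real and imaginary parts of $M_z-M$ both lie between $-Cc_0M$ and $Cc_0M$. Choosing $c_0$ small completes the proof. □

We call $g\in L^2$ *$B$-analytic* if, for each $e$, the map $z\mapsto g_z$ extends from real $z$ to a holomorphic map from $\{|z|<r_0\}$ into $L^2$ with norm at most $B$. A family that is holomorphic for each $x$, and dominated on this disc by a function in $L^2$ or $L^\infty$, is holomorphic with values in that space. This follows from Cauchy's estimates for its Taylor coefficients.

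Let $\Pi$ be the orthogonal projection of $L^2$ onto frequencies $|\omega|\le\Omega$.

**Lemma A.3.** *If $g$ is $B$-analytic, then $g\in W^{l,2}$ for all $l$, and*

$$\|g-\Pi g\|_{W^{d+1,2}}\le CB\exp(-c\log^{3/2}n).$$

*Proof.* Cauchy's estimates give $\|\partial_i^lg\|_2\le B\,l!\,r_0^{-l}$ for each coordinate $i$ and each $l$. Since $\max_i|\omega_i|\ge|\omega|/\sqrt d$, Plancherel's theorem gives the first claim. For $l\ge d+1$, it also gives

$$\|g-\Pi g\|_{W^{d+1,2}}\le CB\,\Omega^{d+1}\big(l\sqrt d/(r_0\Omega)\big)^l .$$

Take $l=\lfloor r_0\Omega/(3\sqrt d)\rfloor$, which is of order $\log^{3/2}n$. □

We now consider the equation

$$qu-\nabla\cdot(A\nabla u)=qF,\qquad (A,F)=\begin{cases}\big(q\widetilde\Sigma^{-1},\ \log(q/\eta)\big)&\text{for ST},\\[2pt] \big(q\,e_je_j^\top,\ -\partial_jp/q\big)&\text{for VST}.\end{cases}\tag{7}$$

It is a regularised form of the condition that the gap vanishes. To obtain analyticity we treat translations as parameters, a standard device (see, for example, Angenent, 1990).

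**Lemma A.4.** *Equation (7) has a real solution $u$ with bounded derivatives of every order, and*

$$\|u\|_\infty\le C\log n,\qquad \|\nabla u\|_\infty\le C\log^3n .$$

*The function $u$ is $Cn^3$-analytic. For ST, so is $\nabla u$.*

*Proof.* **Existence and boundedness.** Let $V=W^{1,2}$ for ST, and $V=\{u\in L^2:\partial_ju\in L^2\}$ for VST. Give $V$ the norm

$$\|u\|_V^2=\int q|u|^2+|A^{1/2}\nabla u|^2 .$$

The coefficients are bounded and $q\ge\eta$. For ST, we also have $A=q^3M^{-1}\succeq c\eta^3I$. Thus $V$ is a Hilbert space, and as a set it is invariant under translations.

The logarithm is $2$-Lipschitz on $\{\operatorname{Re}\ge1/2\}$, so Lemma A.2 gives $|q_zF_z|\le Cn\bar p$ in both cases. As $\|\bar p\|_2\le C$, the functional $g\mapsto\int q_zF_z\bar g$ has norm at most $Cn^{3/2}$ on $V$. At $z=0$, the Riesz theorem gives a unique weak solution $u\in V$, and it is real.

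Testing against $(\pm u-\|F\|_\infty)_+\in V$ shows that $\|u\|_\infty\le\|F\|_\infty$. By (4) and $p\le1$, we have $\|F\|_\infty\le C\log n$.

**Analyticity.** Let $T_z$ be the operator on $V$ that represents the form $\int q_zu\bar g+\nabla\bar g^\top A_z\nabla u$. For ST,

$$A^{-1/2}A_zA^{-1/2}=(q_z/q)^3\,\big(M^{-1/2}M_zM^{-1/2}\big)^{-1},$$

while for VST, $A_z=(q_z/q)A$. By Lemma A.2, $T_z$ is holomorphic on $|z|<r_0$ and $\|T_z-I\|\le1/2$.

The equation with data $(q_z,A_z,F_z)$ therefore has a unique solution. It is holomorphic in $z$ and has $V$-norm at most $Cn^{3/2}$. For real $z$, uniqueness identifies it with $u_z$. The lower bounds on $q$ and $A$ now give the analyticity claims.

**Gradient bound.** By Lemma A.3 and Sobolev embedding, all derivatives of $u$ are bounded. Fix a Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on the unit ball. Put $\kappa_\Omega=\Omega^d\kappa(\Omega\,\cdot)$. Writing $u=\kappa_\Omega*u+(u-\kappa_\Omega*u)$, we find

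$$\|\nabla u\|_\infty\le C\Omega\|u\|_\infty+C\|u-\Pi u\|_{W^{d+1,2}}\le C\log^3n .\qquad\square$$

**Proposition A.5.** *There is a real $f_0\in L^2$ with $f_0=\Pi f_0$ such that*

$$J(f_0+\theta x)-J^*+\eta\|f_0\|_2^2\le C\,\Gamma\log^7n .$$

*Proof.* Let $u$ be given by Lemma A.4. Put $\tilde w=-\widetilde\Sigma^{-1}\nabla u$ for ST and $\tilde w=u$ for VST. In both cases $|\tilde w|\le C\Lambda\log^3n$. The field $w^\circ=\chi\tilde w$ and its first derivatives are bounded, so $w^\circ\in W^{1,2}(p)$.

**Step 1: the gap for ST.** Take $\psi=u-F$, so that $|\psi|\le C\log n$. Equation (7) reads $-\nabla\cdot(q\tilde w)=q\psi$. Since $pw^\circ=\chi^2q\tilde w$, (4) gives

$$\bar\delta w^\circ-\psi=-(1-\chi)(\psi+2\chi s\cdot\tilde w).$$

The square of this expression is at most $C(1-\chi)\Lambda^2\log^7n$.

Next, $\nabla\psi=-\widetilde\Sigma\tilde w-\chi s$, so

$$\Sigma w^\circ+s+\nabla\psi=(1-\chi)\big(\chi\Sigma\tilde w-(1-\chi)\tilde w+s\big).$$

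It follows that

$$\begin{aligned}\big|\Sigma^{-1/2}(\Sigma w^\circ+s+\nabla\psi)\big|^2&\le3(1-\chi)\Lambda\big(\tilde w^\top\widetilde\Sigma\tilde w+|s|^2\big)\\&\le3(1-\chi)\big(2\Lambda^2|\nabla u|^2+\Lambda^2+|s|^4\big).\end{aligned}$$

By (6), $\operatorname{Gap}(w^\circ,\psi)\le C\Gamma\log^7n$.

**Step 2: the gap for VST.** Take $\psi=\partial_ju$. Equation (7) reads $u-\partial_j\psi-\chi s_j\psi=-\chi s_j$. Therefore

$$\partial_jw^\circ-\psi=(1-\chi)(\chi s_ju-\psi),\qquad w^\circ+s_j+\bar\delta\psi=(1-\chi)\big(s_j(1-\psi)-u\big).$$

Lemma A.4 and (6) again give $\operatorname{Gap}(w^\circ,\psi)\le C\Gamma\log^7n$.

In both cases $\psi$ and $\nabla\psi$ are bounded, so Lemma A.1 yields $J(w^\circ)-J^*\le C\Gamma\log^7n$.

**Step 3: the linear term.** The quantity $J(w)-J^*$ is the squared $L^2$ distance from $\delta w$ to the projection of $\xi$ onto the closure of the range of $\delta$. Hence

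$$J(w+b)-J^*\le2(J(w)-J^*)+2\mathbb E(\delta b)^2.\tag{8}$$

Set $f^\circ=\chi(\tilde w-\theta x)$. Then $f^\circ+\theta x=w^\circ+b$ with $b=\theta(1-\chi)x$. By (4),

$$(\delta b)^2\le C(1-\chi)\,\varpi\,(L^2+|\varepsilon|^2),$$

so (6) gives $\mathbb E(\delta b)^2\le CL^2\Gamma$. The last inequality in (4) gives $\eta\|f^\circ\|_2^2\le C\Gamma\log^6n$. By (8), $f^\circ$ satisfies the required inequality.

**Step 4: truncating frequencies.** For ST, $w^\circ=-pqM^{-1}\nabla u$, and for VST, $w^\circ=\chi u$. By Lemma A.2, the translates of $pqM^{-1}$ and $\chi$ are holomorphic and bounded by $Cn^2$ on $|z|<r_0$. Thus $w^\circ$ is $Cn^5$-analytic.

Moreover, $|\chi_z|\le2n\bar p$ and $\int\varpi\bar p^2\le C\,\mathbb E\varpi(Y)\le Cn\Gamma$. As $n\Gamma\ge1$, it follows that $f^\circ$ is $Cn^6\sqrt\Gamma$-analytic.

Let $f_0=\Pi f^\circ$. Since $(1+|\zeta|^2)\varphi(\zeta)$ is bounded, Lemma A.3 gives

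$$\mathbb E\big(\delta(f_0-f^\circ)\big)^2\le C\|f_0-f^\circ\|_{W^{1,2}}^2\le C\Gamma .$$

We conclude using (8) and $\|f_0\|_2\le\|f^\circ\|_2$. □

### A.3 Kernel ridge regression estimates

Write $Z=(X,\varepsilon)$, and let $\Phi=\Phi(Z)\in\mathcal K$ represent the functional $f\mapsto\delta f$. Let $\mathcal G=\{|\varepsilon|\le L\}$. Add an independent observation $Z_{n+1}$ to the sample, and define the leverages

$$h_i=\Big\langle\Phi_i,\Big(\sum_{l=1}^{n+1}\Phi_l\otimes\Phi_l+n\mu I\Big)^{-1}\Phi_i\Big\rangle,\qquad 1\le i\le n+1 .$$

The next lemma combines the leave-one-out argument of Vaškevičius and Zhivotovskiy (2023, Theorem 2.2) with a truncation of the kind used by Chazal et al. (2026).

**Lemma A.6.** *Suppose that $\|\Phi\|^2\le n\mu/5$ on $\mathcal G$. Let $f_0\in\mathcal K$ and $r_i=\Upsilon_i-\langle f_0,\Phi_i\rangle$. Then*

$$\begin{aligned}\mathbb EJ(\hat f+\theta x)\le{}&J(f_0+\theta x)+\mu\|f_0\|_{\mathcal K}^2+\frac6{n+1}\,\mathbb E\sum_{i:Z_i\in\mathcal G}h_ir_i^2\\&+2\mathbb E[\Upsilon^2\mathbf 1_{\mathcal G^c}]+\frac2\mu\,\mathbb E[\Upsilon^2]\,\mathbb E[\|\Phi\|^2\mathbf 1_{\mathcal G^c}].\end{aligned}$$

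*Proof.* Let $\tilde r_i$ be the residuals of the minimiser of $\sum_{i\le n+1}(\Upsilon_i-\langle f,\Phi_i\rangle)^2+n\mu\|f\|^2$. Expanding this quadratic around its minimiser gives

$$\sum_i\big(\tilde r_i^2+(\tilde r_i-r_i)^2\big)\le\sum_ir_i^2+n\mu\|f_0\|^2.\tag{9}$$

By the Sherman–Morrison formula, the fit that omits observation $i$ has residual $\tilde r_i/(1-h_i)$ at $Z_i$. If $Z_i\in\mathcal G$, then $h_i\le\|\Phi_i\|^2/(\|\Phi_i\|^2+n\mu)\le1/6$. In that case

$$\frac{\tilde r_i^2}{(1-h_i)^2}\le(1+3h_i)\tilde r_i^2\le\tilde r_i^2+(\tilde r_i-r_i)^2+6h_ir_i^2 .$$

Sum over these $i$, apply (9), and use exchangeability. This bounds the contribution of test points in $\mathcal G$ by the first three terms of the claim.

Comparison with $f=0$ gives $\mathbb E\|\hat f\|^2\le\mathbb E\Upsilon^2/\mu$. The test point is independent of $\hat f$, so the last two terms bound the contribution of $\mathcal G^c$. □

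**Remark A.7.** The lemma does not use Assumption 3.2. For any kernel with bounded continuous derivatives up to order two, $\|\Phi\|^2\lesssim1+|\varepsilon|^2$. Fix $t$, and let $\lambda\le1$ with $n\lambda/\log n$ sufficiently large. Using $h_i\le\|\Phi_i\|^2/(n\mu)$, we obtain $\mathbb E\,\mathcal E_t(\hat v_{t,\lambda})\lesssim\mathcal A(\lambda)+\log n/(n\lambda)$ for the original estimators, under Assumption 3.1 alone.

Under Assumption 3.2, the formula $f(x)=\int e^{\mathrm i\omega\cdot x}g(\omega)\rho(\omega)\,d\omega$ identifies $\mathcal K$ with the real Hilbert space of $g\in L^2(\rho)$ such that $g(-\omega)=\overline{g(\omega)}$. The feature $\Phi$ becomes $(\varepsilon+\mathrm i\omega)e^{-\mathrm i\omega\cdot X}$, or its $j$-th coordinate for VST. Consequently,

$$\|\Phi\|^2\le|\varepsilon|^2+H^2+1,\qquad \|f\|_{\mathcal K}^2\le G\|f\|_2^2\quad\text{if }f=\Pi f.\tag{10}$$

In particular, $\|\Phi\|^2\le2H^2=n\mu/5$ on $\mathcal G$.

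Partition $\mathbb R^d$ into congruent cubes $Q$ of diameter $1/H$, and let $I_Q=\{i\le n+1:X_i\in Q,\ Z_i\in\mathcal G\}$.

**Lemma A.8.** *For every cube and every sample, $\sum_{i\in I_Q}h_i\le\min\{\#I_Q,\ C\log^dn\}$.*

*Proof.* The first bound follows from $h_i\le1$.

For the second, let $x_Q$ be the centre of $Q$ and put $l=\lceil\log n\rceil$. For $i\in I_Q$, restrict $\Phi_i$ to $|\omega|\le H$, and replace $e^{-\mathrm i\omega\cdot(X_i-x_Q)}$ by its Taylor polynomial of degree $l-1$. Since $|\omega\cdot(X_i-x_Q)|\le1/2$, the total squared error is at most

$$L^2/n+4^{-l}(L^2+H^2)\le3H^2/n .$$

Each coordinate of the approximation equals $\mathbf 1_{|\omega|\le H}\,e^{-\mathrm i\omega\cdot x_Q}$ times a real polynomial in $\mathrm i\omega$ of degree at most $l$. So all the approximations lie in one subspace of dimension $D\le C\log^dn$.

Let $T_Q=\sum_{i\in I_Q}\Phi_i\otimes\Phi_i$. Its eigenvalues beyond the largest $D$ therefore sum to at most $3H^2(n+1)/n\le n\mu$. Removing observations increases the remaining leverages, so

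$$\sum_{i\in I_Q}h_i\le\operatorname{tr}\big[T_Q(T_Q+n\mu I)^{-1}\big]\le D+1.\qquad\square$$

### A.4 Proof of Theorem 3.3

We apply Lemma A.6 to the field $f_0$ of Proposition A.5, and bound its terms in three steps.

**Step 1: approximation.** By Proposition A.5 and (10),

$$J(f_0+\theta x)-J^*+\mu\|f_0\|_{\mathcal K}^2\le C(1+GH^2)\,\Gamma\log^7n .$$

**Step 2: tails.** We have $\Upsilon^2\le C\varpi(X)(1+|\varepsilon|^4)$ and $\mathbb E[\|\Phi\|^2\mathbf 1_{\mathcal G^c}]\le CH^2n^{-4}$. By (5), the last two terms in Lemma A.6 are at most $C\Gamma$.

**Step 3: the leverage term.** For $i\in I_Q$,

$$r_i^2\le CL^4\sup_Q\varpi+C\sup_Q\big(L^2|f_0|^2+|\nabla f_0|^2\big).$$

By Lemma A.8, the leverage term is thus at most $C\log^dn$ times

$$L^4\sum_Q\big(\sup_Q\varpi\big)\min\{\mathbb P(X\in Q),\eta\}+\eta\sum_Q\sup_Q\big(L^2|f_0|^2+|\nabla f_0|^2\big).\tag{11}$$

By (4), $q$ varies on each cube by a factor of at most $e^{L/H}\le2$. Hence either $p\ge\eta$ throughout $Q$, or $p\le3\eta$ throughout $Q$. In both cases,

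$$\min\{\mathbb P(X\in Q),\eta\}\le CH^d\int_Q\min\{p,\eta\}.$$

Since $\sup_Q\varpi\le C\inf_Q\varpi$, the first term of (11) is at most $CL^4H^d\Gamma$.

The rescaled Sobolev inequality on a cube reads

$$\sup_Q|g|^2\le CH^d\sum_{|\gamma|\le d}H^{-2|\gamma|}\int_Q|\partial^\gamma g|^2 .$$

If $g=\Pi g$, summing over cubes and using $\Omega\le H$ gives $\sum_Q\sup_Q|g|^2\le CH^d\|g\|_2^2$. Apply this to $f_0$ and $\nabla f_0$. The second term of (11) is then at most $CH^{d+2}\eta\|f_0\|_2^2\le CH^{d+2}\,\Gamma\log^7n$.

Adding the three steps proves (3), and hence the theorem. □

## B Convergence rates: proofs of Corollaries 3.4 and 3.5

We keep the rescaled notation of Section A.1.1. Constants may now depend on the parameters of the statement being proved.

**Proof of (2).** Put $\beta'=\beta(e^{2t}-1)$. The density of $Y$ is $e^{h(y)-\beta'|y|^2/2}$ with $h$ convex. Completing the square gives

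$$p(x)\propto\exp\Big(-\frac{\beta'|x|^2}{2(1+\beta')}\Big)\int\exp\Big\{h\Big(\frac x{1+\beta'}+\frac\zeta{\sqrt{1+\beta'}}\Big)\Big\}\varphi(\zeta)\,d\zeta .$$

By Hölder's inequality, the integral is log-convex in $x$. Therefore $\Sigma=I+\nabla^2\log p\succeq I/(1+\beta')$. □

**Proof of Corollary 3.4.** Let $m=n\sigma_t^d\le n$. For $l\ge0$ and $R\ge1$,

$$\int(1+|x|^l)\min\{\pi_t,1/m\}\,dx\le\frac{CR^{d+l}}m+2\mathbb E\big[|X_t|^l\mathbf 1_{|X_t|>R}\big].\tag{12}$$

The left side is also at most $1+\mathbb E|X_t|^l$, and $|X_t|\le|X_\star|+|\varepsilon|$ for all $t$. Take $l=2\iota$, with $R=C\log n$ in (a) and $R=m^{1/(\ell+d)}$ in (b). Theorem 3.3 then gives the fixed-time bounds. The integrated bounds follow because $\sigma_t^2\asymp t$ on $(0,T]$. □

**Proof of Corollary 3.5.** By (3), it suffices to bound $\Gamma$.

For (a) and (b), write $p=\varphi\mathcal Z$, where $\mathcal Z(x)=\int e^{x\cdot y-|y|^2/2}\,\nu(dy)$. Choose $R_0$ so that the restriction of $\nu$ to $\{|y|\le R_0\}$ is not supported in a hyperplane. For every unit vector $e$,

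$$e^\top\Sigma(x)e=\frac1{\mathcal Z(x)}\min_{b\in\mathbb R}\int(e\cdot y-b)^2\exp(x\cdot y-|y|^2/2)\,\nu(dy)\ge\frac{c\exp(-R_0|x|)}{\mathcal Z(x)}.$$

Thus $\Lambda\le1+Ce^{R_0|x|}\mathcal Z$. In (a), $\mathcal Z\le e^{C|x|}$. In (b), Young's inequality gives $\mathcal Z\le C_\epsilon e^{\epsilon|x|^2}$ for every $\epsilon>0$.

In the integral defining $\Gamma$, bound the minimum by $\eta$ on $\{|x|^2\le2\log n\}$ and by $\varphi\mathcal Z$ elsewhere. This gives $\Gamma\le n^{-1}e^{C\sqrt{\log n}}$ in (a). In (b), it gives $\Gamma\le C_\epsilon n^{-1+10\epsilon}$ for all small $\epsilon$.

For (c), the density of $Y$ is $e^{-U}$, where $U$ is convex, bounded below, and bounded above on some ball $B_0$. The posterior potential is $U_x=U+|x-\cdot|^2/2$. On $B_0$ it is at most $\inf U_x+R$, where $R=C(1+|x|^2)\ge1$.

Choose $y_1$ with $U_x(y_1)\le\inf U_x+1$. By convexity, $U_x\le\inf U_x+2$ on the ball $(1-1/R)y_1+B_0/R$. The posterior density is therefore at most $CR^d$.

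Gaussians maximise entropy at a given covariance, so $\det\Sigma(x)\ge cR^{-2d}$. Convolution preserves log-concavity, so $\Sigma\preceq I$. Hence $\Lambda(x)\le C(1+|x|)^{4d}$. Log-concave laws have an exponential moment, and (12) with $l=8d$ gives $\Gamma=\widetilde O(1/n)$.

The claim for the fixed kernel follows from $K_n=n^{o(1)}$. □

## C Proof of Theorem 3.6

We apply Assouad's method to well-separated Gaussian clusters. Related constructions are used for score estimation (see Liu, 2026). We work in the coordinates of Section A.1.1, with $J$ now summed over coordinates for VST. A field outside $W^{1,2}(p)$ is assigned infinite risk.

**Step 1: one cluster.** Let $J_y$ denote the risk when $\nu=\mathcal N(y,I)$. Then $s=-(x-y)/2$ and $\Sigma=I/2$. Put $w_y(x)=(x-y)/3$.

The gap of Lemma A.1 vanishes at $w_y$ if we take $\psi=|x-y|^2/6-d/3$ for ST, and $\psi=1/3$ in each coordinate for VST. For both risks, the lemma therefore gives

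$$J_y(w)-J_y(w_y)\ge\tfrac12\int|w-w_y|^2\,d\mathcal N(y,2I).\tag{13}$$

**Step 2: a family of targets.** Let $m=n\sigma^d\ge1$. If $\ell<\infty$, put $R=m^{1/(\ell+d)}$ and $b=R^{-\ell}$. If $\ell=\infty$, put $R=b=1$.

Let $y_1,\dots,y_N$ be the points of $8L\mathbb Z^d$ with norm at most $R/\sigma$, omitting the origin when $\ell<\infty$. For finite $\ell$ we have $R/\sigma\ge n^{1/(\ell+d)}$. So in both cases $N\ge\max\{1,\,c(R/(\sigma L))^d\}$ for large $n$.

Set $\tau^2=\frac14\min\{1,N/(nb)\}$. For $\varsigma\in\{-1,1\}^N$, define

$$\nu_\varsigma=(1-b)\,\mathcal N(0,I)+\frac bN\sum_{i=1}^N\mathcal N(y_i+\tau\varsigma_ie_1,I).$$

The corresponding target $X_\star=e^t\sigma Y$ satisfies the moment condition for some $B=B(d,T,\ell)$. The function $\log\nu_\varsigma(y)+|y|^2/2$ is convex, so the proof of (2) gives $\Lambda_t\le2$. All these targets thus belong to $\mathcal P_{t,\ell}$.

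**Step 3: decoupling the clusters.** The risk under $\nu_\varsigma$ is the weighted average of the risks $J_y$ over its component means $y$. These means are at least $7L$ apart.

Fix a smooth cutoff $\zeta$ that equals $1$ on the ball of radius $2$ and vanishes outside the ball of radius $3$. The field

$$\bar w(x)=\sum_y\zeta\big((x-y)/L\big)\,w_y(x)$$

agrees with $w_y$ within distance $2L$ of $y$, and satisfies $|\bar w|+|\nabla\bar w|\le CL$. Under the component with mean $y$, we have $\mathbb P(|X-y|\ge2L)\le Cn^{-8}$. By Cauchy–Schwarz, $J_y(\bar w)\le J_y(w_y)+n^{-2}$.

Using $J^*\le J(\bar w)$ and (13), we find that every $w$ satisfies

$$J(w)-J^*\ge\frac{cb}N\sum_{i=1}^N\int_{|x-y_i|\le1}\big|w-w_{y_i+\tau\varsigma_ie_1}\big|^2\,dx-n^{-2}.\tag{14}$$

**Step 4: testing.** Suppose that two sign vectors differ only in coordinate $i$. By convexity and tensorisation, the Kullback–Leibler divergence between the corresponding sample laws is at most $2n\tau^2b/N\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

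The two candidate fields in the $i$-th integral of (14) differ by a constant vector of length $2\tau/3$. For any estimator, the two expected values of that integral therefore sum to at least $c\tau^2$. Averaging (14) over $\varsigma$ gives

$$\max_\varsigma\mathbb E\big[J(\hat w)-J^*\big]\ge c\min\{b,N/n\}-n^{-2}\ge c'L^{-d}m^{-\ell/(\ell+d)}.$$

The last inequality uses $m\le n$ and $n\ge n_0$. Multiplying by $a^2=4(1+\alpha)^2/\sigma_t^4$ completes the proof. □
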